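\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{On when Bayes factor functions are Bayes factors for the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayes factor functions (BFFs) convert a test statistic and a sample size $n$ into a Bayes factor. For BFFs based on the noncentral $\chi^2$ distribution, we determine when the result is asymptotically equal to a Bayes factor computed from the full data with priors that do not depend on $n$. The effect-size prior may be any distribution on $(0,\infty)$ with zero in its support. Let $r_n$ be the largest log Bayes factor that it can yield in favor of the null hypothesis. Agreement under the null holds in every regular i.i.d.\ model, with or without nuisance parameters, if and only if $r_n=o(n^{1/2})$. It extends to all noncentralities of order $r_n$ if and only if $r_n=o(n^{1/3})$. Beyond these limits, no prior restores agreement even for Pearson's goodness-of-fit test with three or more cells. For one degree of freedom, the same limits apply to every monotone conversion of a $p$-value and a sample size. Inverse-moment priors lie exactly at the square-root limit. In a regular one-parameter model, their BFFs agree under the null with some full-data Bayes factor if and only if the skewness of the score and Efron's curvature both vanish at the null.
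\end{abstract}

\section{Introduction}

Most published hypothesis tests are reported as a test statistic and a sample size. Recovering a Bayes factor from these two numbers is an old aim. Jeffreys (1939) gave an approximation based on an estimate and its standard error. Schwarz (1978) gave one based on the likelihood ratio statistic, and Kass and Wasserman (1995) identified priors for which the relative error of Schwarz's approximation vanishes. Such conversions have recently been applied to large collections of published results (Velidi et al., 2025; Aust, Pawel and Wagenmakers, 2026). Their justification uses a prior density that is smooth and positive near the null value, so the weight of evidence for a true null grows only like $\log n$.

Johnson (2005, 2008) proposed modeling the test statistic directly, with a prior on its noncentrality parameter. Bayes factor functions (Johnson, Pramanik and Shudde, 2023) combine this idea with the nonlocal priors of Johnson and Rossell (2010), which vanish at the null and accumulate evidence for it more quickly. Datta, Guha, Shudde and Johnson (2025) showed that inverse-moment and inverse gamma priors give a weight of evidence of order at least $\sqrt n$ for a true null. They recommended these priors as defaults, including for Pearson and likelihood ratio statistics.

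Outside normal theory, this construction takes two shortcuts. It replaces the data by a statistic that is not sufficient, and it replaces the distribution of that statistic by a large-sample limit. It is then not clear that any Bayesian who saw the data would obtain the reported number. Held, Saban\'es Bov\'e and Gravestock (2015) related test-based and data-based Bayes factors for $g$-priors in generalized linear models. We know of no corresponding result for arbitrary priors, and of none showing that agreement can be impossible.

In this article, we give necessary and sufficient conditions for $\chi^2$-based BFFs to agree with full-data Bayes factors in all regular i.i.d.\ models. The conditions involve only the speed at which evidence for the null accumulates. Below $n^{1/2}$, a BFF agrees under the null with the Bayes factor for an explicit prior. Below $n^{1/3}$, it also agrees over a growing range of alternatives. At or above these speeds, the corresponding agreement fails for every fixed prior, in every exponential family with nonzero skewness and a lattice or bounded null density. These results justify BFFs based on normal, Cauchy, normal-moment and gamma priors. They also show that the inverse-moment rate is exactly where a model-free justification ends.

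The article is organized as follows:
\begin{itemize}
\item Section 2 defines BFFs and two notions of agreement, and constructs a prior on the model parameters from each effect-size prior.
\item Section 3 states the square-root and cube-root laws, gives upper and lower bounds on the error, and treats general conversions of $p$-values.
\item Section 4 determines the one-parameter models in which inverse-moment BFFs agree with a full-data Bayes factor under the null.
\item Section 5 presents examples, including Pearson's test.
\end{itemize}

\section{Construction of BFFs and matching priors}

\subsection{Models and test statistics}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $p_\theta$, where $\theta=(\eta,\psi)\in\Theta=\Theta_\eta\times\Theta_\psi\subset\R^k\times\R^q$. Both factors are compact convex sets with nonempty interior, $0$ is interior to $\Theta_\eta$, and $q=0$ is allowed. We test
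\[
H_0:\ \eta=0\qquad\text{against}\qquad H_1:\ \eta\ne0 .
\]
We call the model \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] The densities are positive on a common sample space, and distinct parameters give distinct distributions.
\item[(R2)] The function $\log p_\theta(x)$ is three times continuously differentiable in $\theta$. Its first three derivatives are bounded on $\Theta$ by some $M(x)\ge1$ with $\int M^3\sup_\theta p_\theta<\infty$.
\item[(R3)] The Fisher information $I(\theta)$ is nonsingular on $\Theta$.
\end{enumerate}
Write $\ell$ for the log-likelihood, $\hat\theta$ and $\tilde\theta$ for its maximizers over $\Theta$ and over $H_0$, and $J=I_{\eta\eta}-I_{\eta\psi}I_{\psi\psi}^{-1}I_{\psi\eta}$. The \emph{classical statistics} are the likelihood ratio, Wald and score statistics,
\[
2\{\ell(\hat\theta)-\ell(\tilde\theta)\},\qquad n\hat\eta^\top J(\hat\theta)\hat\eta,\qquad n^{-1}\nabla\ell(\tilde\theta)^\top I(\tilde\theta)^{-1}\nabla\ell(\tilde\theta).
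\]
We denote any one of them by $T_n$.

\subsection{BFFs and faithfulness}

Let $f_k(\cdot\mid n\omega^2)$ be the $\chi^2_k$ density with noncentrality $n\omega^2$. Let $G$ be a prior on the standardized effect $\omega\in(0,\infty)$, not depending on $n$. The Bayes factor based on the test statistic is
\begin{equation}\label{bff}
B_n(T;G)=\int\frac{f_k(T\mid n\omega^2)}{f_k(T\mid0)}\,G(d\omega)
=\int\exp\Big(\sqrt n\,u\cdot z-\frac{n|u|^2}{2}\Big)\,G^\circ(du).
\end{equation}
Here $z\in\R^k$ is any vector with $|z|^2=T$, and $G^\circ$ is the law of $u=\omega w$, with $w$ independent of $\omega$ and uniform on the unit sphere. A BFF displays (\ref{bff}) as $G$ ranges over a family. For brevity, we also use the term for a single member of the family. When $k=1$, (\ref{bff}) is the Bayes factor for a two-sided $z$ statistic.

Because $B_n$ increases with $T$, the largest weight of evidence that it can give to $H_0$ is
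\[
r_n=r_n(G)=-\log B_n(0;G)=-\log\int e^{-n\omega^2/2}\,G(d\omega).
\]
Throughout, we assume that $0$ belongs to the support of $G$. Then $r_n$ increases to infinity and $r_n=o(n)$. For normal, Cauchy, normal-moment and gamma priors, $r_n$ is of order $\log n$.

Given proper priors $\Pi_0$ on $H_0$ and $\Pi_1$ on $H_1$, the full-data Bayes factor is
\[
\BF_n=\int e^{\ell(\theta)}\,\Pi_1(d\theta)\Big/\int e^{\ell(\theta)}\,\Pi_0(d\theta).
\]
We ask whether there are priors, not depending on $n$, for which
\begin{equation}\label{agree}
\log\BF_n-\log B_n(T_n;G)\longrightarrow0\quad\text{in probability.}
\end{equation}
The BFF is \emph{weakly faithful} in a model if some such pair of priors gives (\ref{agree}) at every interior null point $\theta_0$. It is \emph{strongly faithful} if some such pair gives (\ref{agree}) along every sequence of true values $\theta_n=(\eta_n,\psi_n)$ that converges to an interior null point with $n|\eta_n|^2=O(r_n)$. The priors may depend on the model and on $G$ in any way.

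For the usual priors, the second range includes the effects at which the conclusion of the test changes. To see this, put $\epsilon=(r_n/n)^{1/2}$. Then (\ref{bff}) gives
\[
B_n(T;G)\ge c\,G([\epsilon,2\epsilon])\exp\{(r_nT)^{1/2}/2-2r_n\}.
\]
Every named prior in this article has $-\log G([\epsilon,2\epsilon])=O(r_n)$, so $B_n(Cr_n;G)\to\infty$ for large $C$.

\subsection{Matching priors}\label{match}

Let $\KL(\theta,\theta')=\E_\theta\log(p_\theta/p_{\theta'})$. Evaluating the information at $(0,\psi)$, define the $(k+q)\times k$ matrix
\[
A(\psi)=\begin{pmatrix}\mathrm{Id}_k\\-I_{\psi\psi}^{-1}I_{\psi\eta}\end{pmatrix}J^{-1/2}.
\]
In the Fisher metric, its columns are orthonormal and orthogonal to the null model. Let $\Pi_0$ have any density on $\Theta_\psi$ that is bounded away from zero and infinity. Under $H_1$, draw $\psi\sim\Pi_0$ and $\omega w\sim G^\circ$ independently, and set
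\begin{equation}\label{shell}
\theta=(0,\psi)+tA(\psi)w,\qquad\text{with $t>0$ minimal such that}\quad \KL\big((0,\psi),\theta\big)=\omega^2/2 .
\end{equation}
If $\Theta$ contains no such point, set $\theta=\theta_*$, a fixed point of $H_1$. We denote the resulting prior by $\Pi_G$ and its Bayes factor by $\BF_n^G$.

Thus the standardized effect is interpreted as $\sqrt{2\KL}$. Divergences have been used to define priors by Bayarri and Garc\'ia-Donato (2008) and Simpson et al.\ (2017). The role of orthogonality at the null in approximating Bayes factors was identified by Kass and Vaidyanathan (1992).

\section{Comparisons of test-based and full-data Bayes factors}

The negative results use families $P_\theta(dx)=\exp\{\theta\cdot x-K(\theta)\}P_0(dx)$ on $\R^k$, with $K$ finite near $0$ and $H_0:\theta=0$. After an affine transformation, $P_0$ has mean zero and identity covariance. We call this a \emph{skewed exponential family} if $P_0$ is a lattice distribution or has a bounded density, and $\kappa(w)=\E_0(w\cdot X)^3$ is not identically zero. The family is a regular model when $\theta$ is restricted to a small closed ball. Examples are the Poisson and exponential families, and the multinomial family with any positive null probabilities other than $(1/2,1/2)$.

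\begin{theorem}[Square-root and cube-root laws]\label{main}
Fix $k\ge1$ and a prior $G$ on $(0,\infty)$ with $0$ in its support. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The BFF is weakly faithful in every regular model with $k$ tested parameters, for all three classical statistics.
\item[(ii)] It is weakly faithful in at least one skewed exponential family on $\R^k$, for at least one classical statistic.
\item[(iii)] $r_n=o(n^{1/2})$.
\item[(iv)] $\epsilon^2\log G((0,\epsilon])\to0$ as $\epsilon\to0$.
\end{enumerate}
The four statements are also equivalent when ``weakly'' is replaced by ``strongly,'' $n^{1/2}$ by $n^{1/3}$, and the factor $\epsilon^2$ by $\epsilon$. In both cases, the priors of Section~\ref{match} achieve (i) whenever (iii) holds.
\end{theorem}

No smoothness of $G$ is required. The theorem follows from two quantitative results. The first is uniform in $G$, so it controls a whole BFF curve at once.

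\begin{theorem}[Upper bound]\label{upper}
Consider a regular model and a classical statistic. Suppose that $z_n\ge1$ and $\max(z_n^2,\log n)\le R_n=O(\sqrt n)$. Let the true value $\theta_n$ converge to an interior null point with $\sqrt n|\eta_n|=O(z_n)$. Then
\[
\sup_{G:\ r_n(G)\le R_n}\big|\log\BF_n^G-\log B_n(T_n;G)\big|=O_p\Big(\frac{z_nR_n}{\sqrt n}\Big).
\]
\end{theorem}

The second result allows any prior and a wider class of statistics. In an exponential family, suppose that $T_n$ is a function of $S_n=\sum_iX_i$ and that, for some constants $c,C>0$,
\begin{equation}\label{stat}
\big|\sqrt{nT_n}-|S_n|\big|\le C\,(1+|S_n|^2/n)\qquad\text{whenever }|S_n|\le cn .
\end{equation}
The classical statistics satisfy (\ref{stat}), since each equals $n^{-1}|S_n|^2\{1+O(|S_n|/n)\}$. The condition also allows continuity corrections.

\begin{theorem}[Lower bound]\label{lower}
Consider a skewed exponential family and a statistic satisfying (\ref{stat}). Let $G$ have $0$ in its support, let $\Pi_1$ be any fixed prior on the natural parameter space, and let $\alpha\ge0$. Put $D_n=\log\BF_n-\log B_n(T_n;G)$.
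\begin{enumerate}
\item[(a)] If $D_n=o_p(n^\alpha)$ under $H_0$, then $r_n=o(n^{1/2+\alpha})$.
\item[(b)] If $D_n=o_p(n^\alpha)$ along every sequence with $n|\theta_n|^2\le r_n$, then $r_n=o(n^{(1+2\alpha)/3})$.
\end{enumerate}
\end{theorem}

The exponent $1/3$ matches the zone $|z|=o(n^{1/6})$ in which skewness is negligible in normal approximations (Cram\'er, 1938). One might expect that, outside this zone, the skewness could be absorbed into the prior. Theorem~\ref{lower} shows that one prior cannot do so for all sample sizes. Its proof uses the fact that a full-data Bayes factor is a martingale under a simple null (see Shafer et al., 2011). For suitable samples, a BFF that is too fast has an upward conditional drift, which no martingale can follow.

The limits are not peculiar to formula (\ref{bff}). Define a \emph{conversion rule} to be any sequence of nondecreasing functions $h_n:[0,\infty)\to(0,\infty)$, applied to the likelihood ratio statistic. Equivalently, it is a monotone function of the $\chi^2$ $p$-value that may depend on $n$. Define faithfulness as before, with $h_n(T_n)$ in place of $B_n(T_n;G)$ and $r_n(h)=\max\{1,-\log h_n(1)\}$ in place of $r_n$.

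\begin{corollary}[Conversions of $p$-values]\label{rules}
Let $k=1$. A conversion rule that is weakly faithful in every regular model has $r_n(h)=o(n^{1/2})$. If it is strongly faithful in every regular model, then $r_n(h)=o(n^{1/3})$. In each case there is a prior $G$ obeying the same limit such that $h_n(T_n)/B_n(T_n;G)\to1$ in probability in the $N(\theta,1)$ model, over the corresponding range of true values.
\end{corollary}

\noindent All proofs are given in the Supplementary Material.

\section{BFFs based on inverse-moment densities}

The default priors of Datta et al.\ (2025) have scale parameter $\tau=\delta n$. For both $z$ and $\chi^2$ statistics, they give $\omega^2$ an inverse gamma distribution with shape $\nu/2$ and scale $\delta$. This is the case $a=2$ of the family
\begin{equation}\label{ga}
g_a(\omega)\propto\omega^{-\nu-1}\exp(-\delta\omega^{-a}),\qquad a,\delta,\nu>0,
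\end{equation}
introduced by Johnson and Rossell (2010). For $a=2$, Laplace's method gives $r_n\sim\sqrt{2\delta n}$, so condition (iii) of Theorem~\ref{main} just fails.

\subsection{Skewness and curvature}

Consider a regular model with $k=1$ and $q=0$, scaled so that $I(0)=1$. Let $l'$ and $l''$ be the derivatives of $\log p_\theta(X_1)$ at $\theta=0$, and define
\[
\kappa=\E_0(l')^3,\qquad\gamma^2=\mathrm{Var}_0(l'')-(\E_0\,l'l'')^2 .
\]
Here $\kappa$ is the skewness of the score, and $\gamma\ge0$ is the statistical curvature of Efron (1975).

\begin{theorem}[Inverse-moment priors]\label{imom}
In a regular model with $k=1$ and $q=0$, let $G$ have density $g_2$ and let $T_n$ be a classical statistic.
\begin{enumerate}
\item[(a)] Under $H_0$,
\[
\log\BF_n^G-\log B_n(T_n;G)\ \xrightarrow{\ d\ }\ N\Big(0,\ \frac{\delta(\kappa^2+9\gamma^2)}{18}\Big).
\]
\item[(b)] The BFF is weakly faithful in this model if and only if $\kappa=\gamma=0$.
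\end{enumerate}
\end{theorem}

Part (b) says that when the matching prior leaves an error, no other fixed prior can remove it. The shape parameter $\nu$ plays no role in either part.

\subsection{Selection of the order, $a$}

For the family (\ref{ga}), $-\log G((0,\epsilon])\sim\delta\epsilon^{-a}$, and $r_n$ is of order $n^{a/(a+2)}$ by inequality (\ref{ball}) below. The BFF is therefore weakly faithful in all regular models exactly when $a<2$, and strongly faithful in all of them exactly when $a<1$. Every positive exponent below the two limits is attained.

An analyst who wants faster than polynomial decay of the Bayes factor under the null, together with strong faithfulness, can take any $a<1$. The resulting BFF can still be indexed by a hypothesized effect $\omega_1$, since $\delta=(\nu+1)\omega_1^a/a$ places the mode of (\ref{ga}) at $\omega_1$.

\section{Examples}

\subsection{Pearson's goodness-of-fit test}

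Consider a simple null hypothesis with positive probabilities for three or more multinomial cells. Some cell has probability below $1/2$, and its indicator has positive skewness. The model is therefore a skewed exponential family, and Pearson's statistic is its score statistic.

With a gamma prior on $\omega^2$, the BFF is strongly faithful. By Theorem~\ref{upper}, its logarithmic error is $O_p\{(\log n)^{3/2}/\sqrt n\}$ for noncentralities of order $\log n$.

With the inverse gamma prior used in Section~5.2 of Datta et al.\ (2025), the BFF is not even weakly faithful. For noncentralities of order $\sqrt n$, Theorem~\ref{upper} bounds the logarithmic error by $O_p(n^{1/4})$. Theorem~\ref{lower}(b) with $\alpha=1/4$ shows that no fixed prior on the cell probabilities achieves $o_p(n^{1/4})$ throughout that range.

\subsection{Tests with one degree of freedom}

The recommended shape $\nu=9$, with prior modes at standardized effects $\pm0.5$, gives $\delta=1.25$. Table~\ref{tab} evaluates Theorem~\ref{imom}(a) for this choice.

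\begin{table}[ht]
\centering
\begin{tabular}{lcccc}\hline\hline
Model and null hypothesis & $|\kappa|$ & $\gamma^2$ & Limiting SD & Factor\\ \hline
Normal mean, known variance & 0 & 0 & 0 & 1\\
Poisson mean equal to 1 & 1 & 0 & 0.26 & 1.7\\
Exponential mean & 2 & 0 & 0.53 & 2.8\\
Bernoulli probability equal to 0.1 & 8/3 & 0 & 0.70 & 4.0\\
Cauchy location & 0 & 5/2 & 1.25 & 12\\
Zero correlation, standard bivariate normal & 0 & 4 & 1.58 & 22\\ \hline
\end{tabular}
\caption{Limiting standard deviation (SD) of $\log(\BF_n^G/B_n)$ under the null. With limiting probability 0.05, the two Bayes factors differ by more than the factor $\exp(1.96\,\mathrm{SD})$ in the last column, except in the first row, where they agree.}\label{tab}
\end{table}

\section{Discussion}

A BFF is meant to spare the analyst the specification of a full Bayesian model. Theorem~\ref{main} shows when a $\chi^2$-based BFF nevertheless reproduces the answer of such a model, whatever regular likelihood generated the statistic. The only requirement is a limit on the speed of evidence for the null, and the implied prior is the same construction in every model.

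The negative results do not contradict the convergence rates of Datta et al.\ (2025). For inverse-moment priors, the discrepancies in Theorem~\ref{upper} are of smaller order than $r_n$. What fails is the interpretation of the reported value as a full-data Bayes factor up to a factor tending to one. The results also do not affect exact $z$, $t$ and $F$ tests for normal data. There, invariance identifies the test-based Bayes factor with a full-data Bayes factor, using a right Haar prior on any nuisance parameters (Berger, Pericchi and Varshavsky, 1998).

Our conclusions are asymptotic and concern i.i.d.\ models of fixed dimension. Faithfulness makes no assertion at fixed alternatives. We have proved Corollary~\ref{rules} only for one degree of freedom, and Theorem~\ref{imom} only for one-parameter models.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

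Aust, F., Pawel, S. and Wagenmakers, E.-J. (2026). Extracting Bayesian evidence from frequentist $p$-values. arXiv:2607.12132.

Bayarri, M. J. and Garc\'ia-Donato, G. (2008). Generalization of Jeffreys divergence-based priors for Bayesian hypothesis testing. \emph{J. R. Stat. Soc. B}, 70, 981--1003.

Berger, J. O., Pericchi, L. R. and Varshavsky, J. A. (1998). Bayes factors and marginal distributions in invariant situations. \emph{Sankhy\=a A}, 60, 307--321.

Bhattacharya, R. N. and Ranga Rao, R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.

Cram\'er, H. (1938). Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. \emph{Actualit\'es Sci. Indust.}, 736, 5--23.

Datta, S., Guha, R., Shudde, R. and Johnson, V. E. (2025). On Bayes factor functions. arXiv:2506.16674.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.}, 3, 1189--1242.

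Held, L., Saban\'es Bov\'e, D. and Gravestock, I. (2015). Approximate Bayesian model selection with the deviance statistic. \emph{Statist. Sci.}, 30, 242--257.

Jeffreys, H. (1939). \emph{Theory of Probability}. Oxford University Press.

Johnson, V. E. (2005). Bayes factors based on test statistics. \emph{J. R. Stat. Soc. B}, 67, 689--701.

Johnson, V. E. (2008). Properties of Bayes factors based on test statistics. \emph{Scand. J. Statist.}, 35, 354--368.

Johnson, V. E., Pramanik, S. and Shudde, R. (2023). Bayes factor functions for reporting outcomes of hypothesis tests. \emph{Proc. Natl. Acad. Sci. USA}, 120, e2217331120.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. \emph{J. R. Stat. Soc. B}, 72, 143--170.

Kass, R. E. and Vaidyanathan, S. K. (1992). Approximate Bayes factors and orthogonal parameters, with application to testing equality of two binomial proportions. \emph{J. R. Stat. Soc. B}, 54, 129--144.

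Kass, R. E. and Wasserman, L. (1995). A reference Bayesian test for nested hypotheses and its relationship to the Schwarz criterion. \emph{J. Amer. Statist. Assoc.}, 90, 928--934.

Schwarz, G. (1978). Estimating the dimension of a model. \emph{Ann. Statist.}, 6, 461--464.

Shafer, G., Shen, A., Vereshchagin, N. and Vovk, V. (2011). Test martingales, Bayes factors and $p$-values. \emph{Statist. Sci.}, 26, 84--101.

Simpson, D., Rue, H., Riebler, A., Martins, T. G. and S{\o}rbye, S. H. (2017). Penalising model component complexity: a principled, practical approach to constructing priors. \emph{Statist. Sci.}, 32, 1--28.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Velidi, P. et al.\ (2025). Generalized Jeffreys's approximate objective Bayes factor: model-selection consistency, finite-sample accuracy, and detecting the type I errors in 71,126 clinical trial findings. arXiv:2510.10358.\par}

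\section{Supplementary material}

This supplement proves the results of Sections 3 and 4. The positive constants $c$ and $C$ may change from line to line, and inequalities are asserted for all sufficiently large $n$.

\subsection*{Two facts about exponential families}

Densities of sums are taken with respect to Lebesgue measure. In the lattice case, we instead use counting measure on the relevant coset of the lattice generated by differences of support points.

We use the following consequence of the local limit theorem (Bhattacharya and Ranga Rao, 1976, Sections 19 and 22). For each $b>0$, uniformly over $\theta$ near $0$, the density $f_{n,\theta}$ of $S_n$ satisfies
\begin{equation}\label{llt}
f_{n,\theta}\le Cn^{-k/2},\qquad f_{n,\theta}(s)\ge c_bn^{-k/2}\quad\text{for }|s-n\nabla K(\theta)|\le b\sqrt n .
\end{equation}
The usual Fourier inversion proof is uniform in $\theta$ for three reasons. Third moments are bounded. The characteristic functions converge uniformly as $\theta\to0$, because $P_\theta\to P_0$ in total variation. In the continuous case they are also bounded in $L^2$, because $\int p_\theta^2\le\|p_0\|_\infty e^{K(2\theta)-2K(\theta)}$.

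The next lemma shows that adding a posterior predictive sum cannot increase the maximum of a density.

\begin{lemma}\label{dens}
Let $\mu$ be a nonzero finite measure with compact support in $\{K<\infty\}$, and put $L(s)=\int e^{u\cdot s}\mu(du)$. Suppose that $S$ has density at most $\beta$. Given $S$, draw $u$ from $e^{u\cdot S}\mu(du)/L(S)$, and then let $Y$ be the sum of $m$ independent draws from $P_u$. Then $S+Y$ has density at most $\beta$.
\end{lemma}

\begin{proof}
Fix $s$, and let $\mu'$ be the probability measure proportional to $e^{u\cdot s-mK(u)}\mu(du)$. The density of $S+Y$ at $s$ is at most
\[
\beta\int\frac{\int e^{u\cdot s-mK(u)}\mu(du)}{L(s-y)}\,P_0^{*m}(dy)
=\beta\int\Big\{\int e^{-u\cdot y+mK(u)}\mu'(du)\Big\}^{-1}P_0^{*m}(dy).
\]
By Jensen's inequality, this is at most $\beta\iint e^{u\cdot y-mK(u)}\mu'(du)P_0^{*m}(dy)=\beta$.
\end{proof}

\subsection*{Proof of Theorem \ref{upper}}

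\emph{Step 1: likelihood bounds.} Condition (R2) permits differentiation under the integral sign. It gives $\KL(\theta,\theta+h)=h^\top I(\theta)h/2+O(|h|^3)$, and it shows that $\E_\theta\nabla^2\log p_{\theta'}$ is Lipschitz in $(\theta,\theta')$. In particular, $I$ and $A$ are Lipschitz. By (R1), (R3) and compactness,
\begin{equation}\label{kl}
c|\theta-\theta'|^2\le\KL(\theta,\theta')\le C|\theta-\theta'|^2 .
\end{equation}
For $j=1,2$, the functions $\nabla^j\log p_\theta$ are bounded by $M$ and Lipschitz in $\theta$ with constant $CM$. The bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives
\[
\E_{\theta_n}\sup_\theta\big|\nabla^j\ell(\theta)-n\E_{\theta_n}\nabla^j\log p_\theta\big|\le C\sqrt n .
\]
On an event of probability as close to one as we wish, both suprema are therefore at most $C\sqrt n$. The rest of the proof is deterministic on this event, and no constant depends on $G$.

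Integrating the bound for $j=1$ along segments and using (\ref{kl}), we obtain
\[
-Cn|\theta-\theta_n|^2-C\le\ell(\theta)-\ell(\theta_n)\le-cn|\theta-\theta_n|^2+C .
\]
Comparison with $(0,\psi_n)$ shows that $\hat\theta$ and $\tilde\theta=(0,\tilde\psi)$ lie within $Cz_n/\sqrt n$ of $\theta_n$. Hence they are interior points, and
\begin{equation}\label{tail}
\ell(\theta)-\ell(\tilde\theta)\le-cn|\theta-\tilde\theta|^2+Cz_n^2\qquad(\theta\in\Theta).
\end{equation}
Write $v=\sqrt n(\psi-\tilde\psi)$. The bound for $j=2$ gives, for all $\psi$ and $\theta'$,
\begin{equation}\label{hess}
\big|n^{-1}\nabla^2\ell(\theta')-\E_{(0,\psi)}\nabla^2\log p_{\theta'}\big|\le C(z_n+|v|)/\sqrt n .
\end{equation}
It follows that $-C|v|^2\le\ell(0,\psi)-\ell(\tilde\theta)\le-c|v|^2$. For the upper bound, use Taylor's formula when $|\psi-\tilde\psi|$ is below a small constant, and (\ref{tail}) otherwise. Thus the marginal likelihood of $H_0$ is at least $cn^{-q/2}e^{\ell(\tilde\theta)}$, and the posterior density of $v$ under $H_0$ is at most $Ce^{-c|v|^2}$. Let $\widetilde\E$ denote expectation under this posterior. Writing $\theta(\psi,u)$ for the point constructed in Section~\ref{match}, we have
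\begin{equation}\label{rep}
\BF_n^G=\int\widetilde\E\exp\{\ell(\theta(\psi,u))-\ell(0,\psi)\}\,G^\circ(du).
\end{equation}

\emph{Step 2: the test statistic.} Put $Z(\psi)=n^{-1/2}A(\psi)^\top\nabla\ell(0,\psi)$ and $Z=Z(\tilde\psi)$. The $\psi$-component of $\nabla\ell(\tilde\theta)$ vanishes, so $n^{-1/2}\nabla\ell(\tilde\theta)=I(\tilde\theta)A(\tilde\psi)Z$. Between $\tilde\theta$ and $\hat\theta$ we have $-n^{-1}\nabla^2\ell=I(\tilde\theta)+O(z_n/\sqrt n)$. Since $\nabla\ell(\hat\theta)=0$, it follows that $|Z|\le Cz_n$ and
\[
\sqrt n(\hat\theta-\tilde\theta)=A(\tilde\psi)Z+O(|Z|z_n/\sqrt n).
\]
Each classical statistic therefore equals $|Z|^2\{1+O(z_n/\sqrt n)\}$, and
\begin{equation}\label{root}
\big|\sqrt{T_n}-|Z|\big|\le Cz_n^2/\sqrt n .
\end{equation}
Next, write
\[
\sqrt n\{Z(\psi)-Z\}=\{A(\psi)-A(\tilde\psi)\}^\top\nabla\ell(\tilde\theta)+A(\psi)^\top\{\nabla\ell(0,\psi)-\nabla\ell(\tilde\theta)\}.
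\]
The matrix $A(\psi)^\top I(0,\psi)$ annihilates the vector $(0,v)$. Together with (\ref{hess}), this gives
\begin{equation}\label{zpsi}
|Z(\psi)-Z|\le C(z_n+|v|)|v|/\sqrt n .
\end{equation}

\emph{Step 3: expansion of the likelihood.} Suppose that (\ref{shell}) has a solution, and put $\lambda=\sqrt n\,\omega$. By (\ref{kl}), $c\omega\le t\le C\omega$. Also $\omega^2=t^2+O(t^3)$, so $|t-\omega|\le C\omega^2$.

Expand $\ell$ along the segment from $(0,\psi)$ to $\theta(\psi,u)$, with the second-order remainder in integral form. If the Hessian in that remainder is replaced by its expectation under $(0,\psi)$, the remainder becomes exactly $-n\KL((0,\psi),\theta(\psi,u))=-\lambda^2/2$. By (\ref{hess}),
\[
\ell(\theta(\psi,u))-\ell(0,\psi)=\sqrt n\,t\,w\cdot Z(\psi)-\lambda^2/2+O\{\lambda^2(z_n+|v|)/\sqrt n\}.
\]
Let $z$ have length $\sqrt{T_n}$ and the direction of $Z$. Fix a constant $D$ and suppose that $\lambda\le D\sqrt{R_n}$. Using (\ref{root}), (\ref{zpsi}) and $z_n\le\sqrt{R_n}$, we find
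\[
\big|\ell(\theta(\psi,u))-\ell(0,\psi)-(\lambda w\cdot z-\lambda^2/2)\big|\le\frac{Cz_nR_n}{\sqrt n}+U,
\qquad U=\frac{C(R_n|v|+\sqrt{R_n}\,|v|^2)}{\sqrt n}.
\]
Because $R_n=O(\sqrt n)$, we have $U\le C|v|+o(1)|v|^2$. The bound on the posterior density gives
\[
\widetilde\E e^U\le1+\widetilde\E(Ue^U)\le1+CR_n/\sqrt n .
\]
For this range of $\lambda$, (\ref{shell}) has a solution whenever $|\psi-\tilde\psi|$ is below a small constant. That event has posterior probability $1-O(e^{-cn})$. By Jensen's inequality, the posterior integral of $e^{-U}$ over it is at least $\exp(-CR_n/\sqrt n)$.

Let $B'$ be the part of the integral (\ref{bff}) with $\lambda\le D\sqrt{R_n}$. We have shown that the part of (\ref{rep}) in which $\lambda\le D\sqrt{R_n}$ and (\ref{shell}) has a solution equals $B'\exp\{O(z_nR_n/\sqrt n)\}$.

\emph{Step 4: the remaining parts.} At all other $(\psi,u)$, the $\eta$-component of $\theta(\psi,u)$ has length at least $cD\sqrt{R_n/n}$. By (\ref{tail}), these points contribute at most $Cn^{q/2}\exp(-cD^2R_n+CR_n)$ to $\BF_n^G$, with constants free of $D$. Likewise, $B_n-B'\le\exp(T_n-D^2R_n/4)$.

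Since $R_n\ge\log n$, we can fix $D$ so that both quantities are at most $e^{-3R_n}$. Meanwhile $B_n\ge e^{-R_n}$ and $z_nR_n/\sqrt n=o(R_n)$. The remaining parts therefore change the two logarithms by $O(e^{-R_n})=O(1/n)$. \qed

\subsection*{Proof of Theorem \ref{lower}}

Regard $\BF_n$, $B_n$ and $D_n$ as functions of the sum $s$. Let $\hat s$ have the direction of $s$ and length $\sqrt{nT_n}$, so that
\[
B_n(s)=\int\exp(u\cdot\hat s-n|u|^2/2)\,G^\circ(du).
\]
By hypothesis, there are numbers $d_n=o(n^\alpha)$ such that the sets $\mathcal E_n=\{s:|D_n(s)|>d_n\}$ satisfy $P_\theta(S_n\in\mathcal E_n)\to0$. This holds at $\theta=0$ in case (a), and uniformly over $n|\theta|^2\le r_n$ in case (b).

Let $\epsilon\in(0,1/5]$ be a constant to be fixed in Step 4. We compare the sample sizes $n$ and $N=n+m$, where
\[
m=\lceil\epsilon n/\sqrt{r_n}\,\rceil\quad\text{in case (a)},\qquad m=\lceil\epsilon n\rceil\quad\text{in case (b)}.
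\]

\emph{Step 1: a change of measure.} Define
\[
\mu_n(du)=e^{-n|u|^2/2}\,\mathbf 1\{n|u|^2\le3r_n\}\,G^\circ(du),\qquad L_n(s)=\int e^{u\cdot s}\mu_n(du).
\]
Since $r_n=o(n)$, we have $|u|\to0$ uniformly on the support of $\mu_n$. If $|s|\le2\sqrt n$, then $|\hat s-s|\le C$ by (\ref{stat}). For such $s$, the region $n|u|^2>3r_n$ contributes at most $e^{-1.4r_n}$ to $B_n(s)$, while $B_n(s)\ge e^{-r_n}$. Hence
\begin{equation}\label{BL}
B_n(s)=\{1+o(1)\}L_n(s)\qquad\text{uniformly for }|s|\le2\sqrt n .
\end{equation}
The cubic form $\kappa$ is odd and nonzero. Choose a unit vector $w_0$ and constants $c_0,b_0>0$ such that $\kappa(w)\ge18c_0$ whenever $|w-w_0|<2b_0$. Define a probability law $Q=Q_n$ in three stages:
\begin{enumerate}
\item Draw $S$ from the null law of $S_n$, conditioned on $\sqrt n\le|S|\le2\sqrt n$ and $\big|S/|S|-w_0\big|<b_0$.
\item Draw $u$ from $e^{u\cdot S}\mu_n(du)/L_n(S)$.
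\item Let $Y$ be the sum of $m$ independent draws from $P_u$, and put $S'=S+Y$.
\end{enumerate}
The conditioning event has a positive limiting probability. Therefore $Q(S\in\mathcal E_n)\to0$, and by (\ref{llt}) the density of $S$ is at most $Cn^{-k/2}$.

\emph{Step 2: $Q(S'\in\mathcal E_N)\to0$.} In case (a), $Y$ has conditional mean $m\nabla K(u)=O(\sqrt n)$ and conditional covariance $O(n)$. Thus $S'/\sqrt N$ is tight. By Lemma~\ref{dens}, the density of $S'$ is at most $Cn^{-k/2}$. For each $b$, the lower bound in (\ref{llt}) gives
\[
Q(S'\in\mathcal E_N,\ |S'|\le b\sqrt N)\le C_b\,P_0(S_N\in\mathcal E_N)\to0,
\]
which proves the claim.

In case (b), condition on $(S,u)$ and define $\theta$ near $0$ by $N\nabla K(\theta)=m\nabla K(u)$. Then $|\theta|\le2\epsilon|u|$, so $N|\theta|^2\le24\epsilon^2r_n\le r_N$. The conditional density of $S'$ is at most $Cn^{-k/2}$ by (\ref{llt}), and $S'-N\nabla K(\theta)$ has conditional second moment $O(n)$. Consequently
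\[
Q(S'\in\mathcal E_N\mid S,u)\le C/b^2+C_b\,P_\theta(S_N\in\mathcal E_N).
\]
The last probability tends to zero uniformly in $(S,u)$. Letting $n\to\infty$ and then $b\to\infty$ proves the claim.

\emph{Step 3: the martingale constraint.} By Tonelli's theorem, $\BF_n(s)=\int\BF_N(s+y)P_0^{*m}(dy)$. For $s\notin\mathcal E_n$, this gives
\begin{equation}\label{mart}
\int_{s+y\notin\mathcal E_N}B_N(s+y)\,P_0^{*m}(dy)\le e^{d_n+d_N}B_n(s).
\end{equation}
Put $s'=s+y$, and let $\hat s'$ be its rescaled version at sample size $N$. The integrand defining $B_N(s')$ factors as
\[
e^{u\cdot\hat s'-N|u|^2/2}=e^{u\cdot s-n|u|^2/2}\;e^{u\cdot y-mK(u)}\;e^{W},\qquad
W=m\{K(u)-|u|^2/2\}+u\cdot(\hat s'-s').
\]
Restrict that integral to $n|u|^2\le3r_n$, divide (\ref{mart}) by $L_n(s)$, apply (\ref{BL}), and average over $S$. The result is
\begin{equation}\label{key}
\E_Q\big[e^W;\ S\notin\mathcal E_n,\ S'\notin\mathcal E_N\big]\le\exp\{o(n^\alpha)\}.
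\end{equation}

\emph{Step 4: the drift.} Under $Q$ we have $|S'|\le2m|u|+O_Q(\sqrt n)$, so (\ref{stat}) applies to $S'$ with probability tending to one. Since $m/N\le2\epsilon$ and $|u|\to0$,
\[
|u\cdot(\hat S'-S')|\le C|u|(1+|S'|^2/N)\le C_1\epsilon\,m|u|^3+o_Q(1),
\]
where $C_1$ does not depend on $\epsilon$. Fix $\epsilon\le c_0/C_1$. With $w=u/|u|$, Taylor's formula gives
\[
m\{K(u)-|u|^2/2\}=m|u|^3\{\kappa(w)/6+o(1)\}.
\]
Given $S$ and $|u|$, the direction $w$ has density proportional to $\exp(|u|\,w\cdot S)$ on the sphere. If $\sqrt n|u|\ge n^{1/12}$, it lies within $b_0$ of $S/|S|$ with conditional probability tending uniformly to one, and then $\kappa(w)\ge18c_0$. If $\sqrt n|u|<n^{1/12}$, then $m|u|^3\le n^{-1/4}$. Combining the two cases,
\[
W\ge c_0m|u|^3-o_Q(1).
\]
By Steps 1 and 2 and (\ref{key}), there are events $F_n$ with $Q(F_n)\to1$ and
\[
\E_Q\big[\exp(c_0m|u|^3)\mid F_n\big]\le\exp\{o(n^\alpha)\}.
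\]
Jensen's inequality gives $\E_Q[m|u|^3\mid F_n]=o(n^\alpha)$. Hence $Q(m|u|^3\le\epsilon_nn^\alpha)\to1$ for some sequence $\epsilon_n\to0$.

\emph{Step 5: the rate.} Given $S$, the law of $|u|$ is obtained from its law under the normalized measure $\mu_n$ by reweighting with the spherical average of $\exp(|u|\,w\cdot S)$. This weight increases with $|u|$, so $|u|$ is stochastically smaller under the normalized $\mu_n$. That measure therefore also gives probability $1-o(1)$ to $\{m|u|^3\le\epsilon_nn^\alpha\}$. The total mass of $\mu_n$ is $\{1-o(1)\}e^{-r_n}$. It follows that
\[
e^{-r_{2n}}\ge\int e^{-n|u|^2/2}\mu_n(du)\ge\{1-o(1)\}\exp\Big\{-r_n-\frac n2\Big(\frac{\epsilon_nn^\alpha}{m}\Big)^{2/3}\Big\}.
\]
Put $\beta=(1+2\alpha)/3$. In case (b), this says that $r_{2n}-r_n=o(n^\beta)$. In case (a), it says that $r_{2n}-r_n=o(r_n^{1/3}n^\beta)$, and concavity gives $r_{2n}^{2/3}-r_n^{2/3}=o(n^\beta)$.

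Sum these bounds over powers of two and use the monotonicity of $r_n$. We obtain $r_n=o(n^\beta)$ in case (b) and $r_n=o(n^{3\beta/2})$ in case (a), as claimed. \qed

\subsection*{Proof of Theorem \ref{main}}

Statement (i) implies (ii), since skewed multinomial families exist for every $k$. Statement (ii) implies (iii) by Theorem~\ref{lower} with $\alpha=0$. Statement (iii) implies (i) by Theorem~\ref{upper} with $R_n=1+r_n+\log n$, taking $z_n=1$ in the weak case and $z_n^2=1+r_n$ in the strong case.

For (iv), put $V(\epsilon)=-\log G((0,\epsilon])$. Splitting the integral that defines $r_n$ at $\epsilon$ gives
\begin{equation}\label{ball}
e^{-n\epsilon^2/2-V(\epsilon)}\le e^{-r_n}\le e^{-V(\epsilon)}+e^{-n\epsilon^2/2}.
\end{equation}
Suppose that $V(\epsilon)=o(\epsilon^{-a})$. The left inequality with $\epsilon=bn^{-1/(a+2)}$ gives $\limsup r_nn^{-a/(a+2)}\le b^2/2$ for every $b>0$. Conversely, suppose that $r_n=o(n^{a/(a+2)})$. The right inequality with $n=\lceil\epsilon^{-(a+2)}\rceil$ gives $V(\epsilon)\le r_n+\log2=o(\epsilon^{-a})$. Taking $a=2$ and $a=1$ completes the proof. \qed

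\subsection*{Proof of Corollary \ref{rules}}

Apply faithfulness in the model $N(\theta,1)$ with $|\theta|\le b$. Let $G$ be the law of $|\theta|$ under the resulting prior $\Pi_1$, and put $z=\sqrt n\bar X$. Along any $\theta_n\to0$, we have $T_n=z^2$ with probability tending to one. Moreover,
\[
B_n(z^2;G)=\{\BF_n(z)+\BF_n(-z)\}/2 .
\]
Faithfulness along $\theta_n$ and $-\theta_n$ therefore shows that $h_n(z^2)/B_n(z^2;G)\to1$ in probability, over the relevant range of true values.

In particular, this ratio tends to one along some sequence of points $z$ in $(0,1)$ and along another in $(1,2)$. By monotonicity,
\[
\{1-o(1)\}e^{-r_n(G)}\le h_n(1)\le\{1+o(1)\}B_n(4;G)\le\{1+o(1)\}e^{4-r_n(G)/2}.
\]
The last step uses $2\lambda-\lambda^2/2\le4-\lambda^2/4$ and Jensen's inequality. Since $r_n(G)\to\infty$, the sequences $r_n(h)$ and $r_n(G)$ have the same order. Also $r_n(h)\le nb^2/2+o(1)$. As $b$ is arbitrary, $r_n(h)=o(n)$. Now fix $b=1$. Then $r_n(G)=o(n)$, so $0$ is in the support of $G$.

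Next consider the skewed family generated by the centered unit exponential distribution. Take $\theta_n=0$ in the weak case, and $n\theta_n^2=O(r_n)$ in the strong case. With probability tending to one, the signed root of $T_n$ is $\sqrt n\,y(\bar X)$, where $y$ is smooth near $0$, $y(0)=0$ and $y'(0)=1$. Put $b_n=\sqrt n\,y(K'(\theta_n))$. Then $b_n=0$ in the weak case and $b_n^2=O(r_n)$ in the strong case.

The signed root minus $b_n$ is tight, and by (\ref{llt}) its density is uniformly bounded on bounded sets. Its law is therefore contiguous with respect to $N(0,1)$. Hence $h_n(T_n)/B_n(T_n;G)\to1$ in probability in this family too. The BFF thus inherits the faithfulness of $h_n$ in a skewed exponential family, and Theorem~\ref{main} gives the stated limits. \qed

\subsection*{Proof of Theorem \ref{imom}}

All probabilities are under $H_0$. Let $\rho=\E_0\,l'l''$, $Z=\ell'(0)/\sqrt n$ and $H=\{\ell''(0)+n\}/\sqrt n$. Put $u=u(\theta)=\mathrm{sign}(\theta)\sqrt{2\KL(0,\theta)}$.

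\emph{Step 1: expansion.} The third Bartlett identity is $\E_0l'''=-3\rho-\kappa$. It gives
\[
\KL(0,\theta)=\theta^2/2+(3\rho+\kappa)\theta^3/6+o(|\theta|^3),\qquad\theta=u-(3\rho+\kappa)u^2/6+o(u^2).
\]
The second derivatives of $\log p_\theta$ form a Lipschitz, and hence Donsker, class. Their empirical process is therefore $H+o_p(1)$ uniformly on shrinking neighborhoods of $0$. For fixed $D$, uniformly over $\sqrt n\,u^2\le D$,
\begin{align*}
\ell(\theta)-\ell(0)&=\sqrt n\,\theta Z-nu^2/2+\sqrt n\,\theta^2H/2+o_p(1)\\
&=\sqrt n\,uZ-nu^2/2+\sqrt n\,u^2\,\Xi+o_p(1),
\end{align*}
where $\Xi=(H-\rho Z)/2-\kappa Z/6$. The pair $(Z,\Xi)$ is a normalized sum of centered i.i.d.\ vectors with finite third moments, and
\begin{equation}\label{cov}
\mathrm{Var}(Z)=1,\qquad\mathrm{Cov}(Z,\Xi)=-\kappa/6,\qquad\mathrm{Var}(\Xi)=(\kappa^2+9\gamma^2)/36 .
\end{equation}
Let $\Pi$ be the law of $u(\theta)$ under a prior $\Pi_1$. Define the convex function
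\[
F_n(z,\xi)=\log\int_{\sqrt nu^2\le D}\exp(\sqrt n\,uz-nu^2/2+\sqrt n\,u^2\xi)\,\Pi(du),
\]
and let $f_n(z)$ be the same expression with $\Pi=G^\circ$ and $\xi=0$. By (\ref{kl}) and (\ref{tail}), the region $\sqrt n\,u^2>D$ contributes at most $\exp\{-cD\sqrt n+O_p(1)\}$ to $\BF_n$. The same bound holds for its contribution to $B_n$. Fix $D>\sqrt{2\delta}$ so large that these contributions are $o_p(e^{-2r_n})$. By (\ref{root}), $\log B_n=f_n(Z)+o_p(1)$. Also
\begin{equation}\label{F}
\log\BF_n=F_n(Z,\Xi)+o_p(1),
\end{equation}
provided that either $\log\BF_n$ or $F_n(Z,\Xi)$ exceeds $-2r_n$ with probability tending to one.

\emph{Step 2: part (a).} Under the normalized integrand of $f_n(z)$, the variable $y=\sqrt n\,u^2\in(0,D]$ has density proportional to
\[
y^{-\nu/2-1}\exp\{-\sqrt n(y/2+\delta/y)\}\cosh(n^{1/4}z\sqrt y).
\]
It concentrates at $\sqrt{2\delta}$, uniformly for bounded $z$. For the matching prior, $\Pi$ coincides with $G^\circ$ near $0$. Therefore
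\[
F_n(Z,\Xi)-f_n(Z)=\sqrt{2\delta}\,\Xi+o_p(1).
\]
Together with (\ref{cov}) and (\ref{F}), this proves (a), and also the sufficiency in (b). Since $f_n'(z)$ is the mean of $n^{1/4}\sqrt y\tanh(n^{1/4}z\sqrt y)$, the same concentration gives
\begin{equation}\label{slope}
f_n'(z)\ge cn^{1/4}\qquad(1\le z\le4).
\end{equation}

\emph{Step 3: transfer to a normal pair.} Suppose that some prior makes the BFF weakly faithful. Then (\ref{F}) holds, and $\Delta_n(z,\xi)=F_n(z,\xi)-f_n(z)$ satisfies $\Delta_n(Z,\Xi)\to0$ in probability. We claim that this convergence is equivalent to the same statement for a centered normal pair with covariance (\ref{cov}).

The function $\Delta_n$ has Lipschitz constants $Cn^{1/4}$ in $z$ and $D$ in $\xi$. Given $\epsilon>0$, a fixed square can therefore be divided into $O(n^{1/4})$ rectangles, on each of which $\Delta_n$ oscillates by at most $\epsilon$. By the Berry--Esseen theorem for convex sets (Bhattacharya and Ranga Rao, 1976, Chapter 3), the two laws give each rectangle probabilities that differ by $O(n^{-1/2})$. When $\gamma=0$, both laws lie on the same line and the one-dimensional theorem applies. The rectangles that meet $\{|\Delta_n|>2\epsilon\}$ are contained in $\{|\Delta_n|>\epsilon\}$, and the two probabilities of their union differ by $O(n^{-1/4})$. Tightness now proves the claim.

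\emph{Step 4: the case $\gamma>0$.} The normal pair has a positive density, so $\Delta_n\to0$ in Lebesgue measure on bounded sets. By Fubini's theorem, we can choose $z_1\in(1,2)$, $z_2\in(3,4)$, $\xi_1\in(0,1)$ and $\xi_2\in(2,3)$, depending on $n$, so that all four values $\Delta_n(z_i,\xi_j)$ tend to zero.

Then $F_n(z_2,\xi_2)-F_n(z_2,\xi_1)\to0$, and convexity gives $0\le\partial_\xi F_n(z_2,\xi_1)\to0$. The derivatives $\partial_zF_n$ and $\partial_\xi F_n$ are the means of $\sqrt n\,u$ and $\sqrt n\,u^2$ under the same distribution. Hence $(\partial_zF_n)^2\le\sqrt n\,\partial_\xi F_n$. By convexity again,
\[
f_n(z_2)-f_n(z_1)=F_n(z_2,\xi_1)-F_n(z_1,\xi_1)+o(1)\le3|\partial_zF_n(z_2,\xi_1)|+o(1)=o(n^{1/4}).
\]
This contradicts (\ref{slope}).

\emph{Step 5: the case $\gamma=0$ and $\kappa\ne0$.} Take the exponential family generated by a standardized Bernoulli variable with skewness $\kappa$. Its curvature is zero, so its pair $(Z,\Xi)$ has the same covariance (\ref{cov}). We may assume that $D$ was chosen large enough for both models.

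Give the Bernoulli model a prior under which the law of $u$ coincides with $\Pi$ near $0$, and put any remaining mass at a fixed non-null point. For large $n$, the functions $F_n$ are then the same in both models. Applying Step 3 in each direction shows that $\Delta_n(Z,\Xi)\to0$ in probability in the Bernoulli model. By (\ref{F}), the BFF is weakly faithful there. Since $r_n\sim\sqrt{2\delta n}$, this contradicts Theorem~\ref{lower}(a) with $\alpha=0$. \qed

\end{document}
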